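# Beyond 3/4: a small phase lag makes the critical connectivity of Kuramoto networks jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical Kuramoto oscillators have no stable state except synchrony once each is coupled to a fraction $\mu_0=0.6929\ldots$ of the others. We show that this threshold does not survive a phase lag $\alpha$, however small. Let $\mu_c(\alpha)$ be the connectivity above which every stable phase-locked state is synchronous. We prove that $\mu_c(\alpha)\ge3/4$ whenever $0<|\alpha|<\pi/2$, and that
$$\mu_c(\alpha)=\frac34+\frac{|\alpha|}{4\pi}+o(\alpha)$$
for small nonzero $\alpha$. The constant $1/4\pi$ is the largest area enclosed by a curve of unit length. The states that approach it have four heavy clusters and many light satellites, and no bounded number of clusters suffices. A similar law holds for every small smooth perturbation of the sine coupling whose slopes at $\pm\pi/2$ have nonnegative sum and are not both zero.

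> **The density of links that forces identical Kuramoto oscillators into sync is now known exactly. That answer rests on an energy landscape, and a phase lag destroys the landscape. We find that the threshold for phase-locked states then jumps from $0.6929\ldots$ to $3/4$, and climbs from there at a rate fixed by the isoperimetric inequality.**

## I. Introduction

How densely must identical oscillators be wired before sync is their only stable pattern? We ask this for the Kuramoto–Sakaguchi model [1] on a simple graph with adjacency matrix $A$,
$$\dot\theta_j=\sum_{k=1}^nA_{jk}\sin(\theta_k-\theta_j-\alpha),\qquad|\alpha|<\pi/2.\tag{1}$$
The *connectivity* of the graph is its minimum degree divided by $n-1$.

A *locked state* is a solution whose phases all advance at the same constant rate. It is *stable* if it is Lyapunov stable up to global rotation. A lag generally prevents exact agreement of the phases, so we call a locked state *synchronous* if its phases fit in an arc shorter than $\pi/2-|\alpha|$. For $|\alpha|\le1/10$ and connectivity at least $3/4$, there is exactly one such state up to rotation, and its phases agree to within $|\alpha|$ (Appendix B). The *critical connectivity* $\mu_c(\alpha)$ is the infimum of the $\mu$ for which no graph of connectivity at least $\mu$ has a stable nonsynchronous locked state.

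At $\alpha=0$ the stable states are the local minima of an energy [2], and the problem, which goes back to Taylor [3], is solved. Kassabov, Strogatz and Townsend proved $\mu_c(0)\le3/4$ [4]. Their argument stops at a neutral state $C_4$ of four clusters a quarter turn apart [5], and Lepsveridze and Zhang showed that the inequality is strict [6]. O'Keeffe stabilized $C_4$ by splitting clusters and deleting links, which gave $\mu_c(0)\ge\mu_0=0.6929077\ldots$ [7]. O'Keeffe [8] and Huang [9] then proved, with computer assistance, that $\mu_c(0)=\mu_0$.

For nonzero lag there are stability criteria for given configurations [10] and results on dense random graphs [11]. Reference [8] mentions frustration as a direction for future work, but we know of no published value or conjecture for the threshold.

The extremal states of Ref. [7] are barely stable. This raises the question of whether $\mu_0$ describes models close to Kuramoto's, or only the model itself.

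**Theorem 1 (Main result).**

*(a) If $0<|\alpha|<\pi/2$, then $\mu_c(\alpha)\ge3/4$.*

*(b) If $0<|\alpha|\le1/10$, then $\mu_c(\alpha)\le\frac34+\frac1{4\pi}\tan|\alpha|+6\tan^2\alpha$.*

*(c) As $\alpha\to0$ through nonzero values,*
$$\mu_c(\alpha)=\frac34+\frac{|\alpha|}{4\pi}+o(\alpha).$$

At zero lag, seven clusters are enough to approach the threshold. With a lag, no fixed number gives the optimal slope. Let
$$\kappa_k=\frac{\cot(\pi/k)}{4k}$$
be the area of the regular $k$-gon of unit perimeter. It increases to $1/4\pi$. The macrostates in the next statement are defined in Sec. II.

**Theorem 2 (Number of clusters).** *Fix $K\ge5$. Let $\mu_K(\alpha)$ be the supremum of the degrees of strictly stable nonsynchronous macrostates with at most $K$ clusters. As $\alpha\to0$ through nonzero values,*
$$\kappa_{K-2}-o(1)\le\frac{\mu_K(\alpha)-3/4}{|\alpha|}\le\kappa_{K+1}+o(1).$$

The effect is not peculiar to a lag. Replace the coupling function in Eq. (1) by $\Gamma=\sin+\tau g$, with $g$ smooth and $2\pi$-periodic. Call a locked state synchronous if its phases fit in an arc of some length $\gamma$ with $\Gamma'>0$ on $[-\gamma,\gamma]$.

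**Theorem 3 (Other couplings).** *Let $s_\pm=\frac12[g'(\pi/2)\pm g'(-\pi/2)]$. Suppose that $s_+\ge0$ and $(s_+,s_-)\ne(0,0)$. As $\tau\downarrow0$, the critical connectivity for locked states is*
$$\frac34+\Big(\frac{s_+}4+\frac{|s_-|}{4\pi}\Big)\tau+o(\tau).$$

The idea is that a lag supplies the stability that Ref. [7] had to buy with links. It makes two neutral modes of $C_4$ rotate into each other, and rotation can stabilize a linear system [12]. The amount it can stabilize turns out to be the area of a polygon of perimeter one.

## II. Macrostates with a lag

Reflecting the phases reverses $\alpha$, so take $\alpha>0$ and put $\tau=\tan\alpha$. After rescaling time, the coupling function is $\Gamma(\phi)=\sin\phi-\tau\cos\phi$, and
$$\Gamma'(\phi)+i\Gamma(\phi)=(1-i\tau)e^{i\phi}.\tag{2}$$

*Macrostates.* Following Ref. [7], a macrostate $T$ consists of clusters $a$ with masses $x_a>0$ summing to one, phases $\varphi_a$, and link densities $P_{ab}=P_{ba}\in[0,1]$. Its *degree* is $\mu(T)=\min_a\sum_bx_bP_{ab}$. Write $\varphi_{ab}=\varphi_b-\varphi_a$. The macrostate is *locked* if, for some $\Omega$,
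$$\sum_bx_bP_{ab}\Gamma(\varphi_{ab})=\Omega\quad\text{for all }a.\tag{3}$$

*Stability.* Displace cluster $a$ by $y_a/\sqrt{x_a}$. To first order $\dot y=-My$, where
$$M_{ab}=c_a\delta_{ab}-\sqrt{x_ax_b}\,P_{ab}\Gamma'(\varphi_{ab}),\qquad c_a=\sum_bx_bP_{ab}\Gamma'(\varphi_{ab}).\tag{4}$$
Global rotation gives $M$ a zero eigenvalue. We call a locked macrostate

- *weakly stable* if no eigenvalue of $M$ has negative real part;
- *strictly stable* if every $c_a>0$, zero is an algebraically simple eigenvalue, and the other eigenvalues have positive real part.

Adding a loop at every vertex of a graph only shifts the common frequency. So a stable locked state on a graph is a weakly stable macrostate with $x_a=1/n$ and $P=A+I$, and its degree is at least the connectivity. In the other direction we adapt the blow-up of Ref. [7]; the proof is in Appendix B.

**Lemma 1 (Blow-up).** *Let $\Gamma$ be any smooth periodic coupling function. Let $T$ be strictly stable, with all $P_{aa}>0$ and with phases lying in no closed half circle. Then there are arbitrarily large graphs, with connectivity arbitrarily close to $\mu(T)$, that have an exponentially stable nonsynchronous locked state.*

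*The state $C_4$.* This macrostate has masses $1/4$ at phases $j\pi/2$, $j\in\mathbb Z_4$. Opposite clusters are unlinked and all other densities are one, so its degree is $3/4$. We use the orthonormal coordinates
$$y=\tfrac U{\sqrt2}(1,0,-1,0)+\tfrac V{\sqrt2}(0,1,0,-1)+\tfrac Q2(1,-1,1,-1)+\tfrac Z2(1,1,1,1).\tag{5}$$
Here $U,V$ are the *dipoles*, $Q$ is the *quadrupole*, and $Z$ is global rotation. At zero lag $M=0$. With a lag, $M$ still vanishes on $Q$ and $Z$, but it acts on $(U,V)$ as $\frac\tau2\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

## III. States near $C_4$: beating 3/4

### A. Four clusters reach 3/4

**Proposition 1.** *For every $\tau>0$ there are strictly stable four-cluster macrostates arbitrarily close to $C_4$.*

*Proof.* For small $t>0$, take masses $x_0=x_1=\frac14-t$ and $x_2=x_3=\frac14+t$. Let the gaps $\gamma_j=\varphi_{j+1}-\varphi_j$ be
$$\gamma_0=\tfrac\pi2-3t,\qquad\gamma_1=\gamma_2=\gamma_3=\tfrac\pi2+t,$$
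and put $w_j=\cot\gamma_j$. Leave opposite clusters unlinked, and set
$$P_{j,j+1}=\frac J{x_jx_{j+1}\sin\gamma_j},\qquad J=\min_jx_jx_{j+1}\sin\gamma_j.$$
The sine terms in Eq. (3) cancel at every cluster. The cosine sum at cluster $j$ is $x_jP_{jj}+J(w_{j-1}+w_j)/x_j$. Choose $P_{jj}=1-O(t)\le1$ so that these four sums share one value $c=\frac14+O(t)$. The state is then locked, with $\Omega=-\tau c$ and $c_j=c>0$.

The matrix $M/J$ is similar to $\operatorname{diag}(x)^{-1}L$, where the nonzero entries of $L$ are
$$L_{jj}=w_{j-1}+w_j,\qquad L_{j,j+1}=-w_j-\tau,\qquad L_{j+1,j}=-w_j+\tau.$$
The rows and columns of $L$ sum to zero, so its principal $3\times3$ minors are all equal. Expanding one gives $e_3(w)+\tau^2e_1(w)$, where $e_1,e_3$ are elementary symmetric polynomials. Since $w=(\tan3t,-\tan t,-\tan t,-\tan t)$, both are $8t^3+O(t^5)$.

Hence the characteristic polynomial of $M/J$ is $\lambda(\lambda^3-a_1\lambda^2+a_2\lambda-a_3)$, with
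$$a_1=\frac{2(\tan3t-\tan t)}{1/4-t}-\frac{4\tan t}{1/4+t}=128t^2+O(t^3),$$
$$a_2=64\tau^2+O(t),\qquad a_3=\frac{e_3+\tau^2e_1}{x_0x_1x_2x_3}=2048(1+\tau^2)t^3+O(t^4).$$
For small $t$ we have $a_1>0$ and $a_1a_2>a_3>0$. By the Routh–Hurwitz criterion, the three nonzero roots have positive real part. ∎

### B. Satellites

To pass $3/4$ we link opposite clusters. This gives both dipoles a negative stiffness, which rotation between the two cannot cure. We therefore couple them to light clusters, called *satellites* as in Ref. [7]. Ours are linked to almost everything, so the pulls on them nearly cancel and they move as slowly as the dipoles do. They let us build a large class of linear systems.

**Lemma 2 (Realization).** *Let $R$ be a real $k\times k$ matrix and let $u,v\in\mathbb R^k$ be orthonormal. Suppose that*

1. *the skew part of $R$ is $\frac12(vu^{\mathsf T}-uv^{\mathsf T})$;*
2. *every eigenvalue of $R$ has positive real part;*
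3. *$f^{\mathsf T}Rf>0$ for all nonzero $f$ orthogonal to $u$ and $v$;*
4. *$u^{\mathsf T}Ru+v^{\mathsf T}Rv=-4\epsilon<0$.*

*Then for every sufficiently small $\tau>0$ there is a macrostate that satisfies the hypotheses of Lemma 1, has at most $k+2$ clusters, and has degree $\frac34+\epsilon\tau+O(\tau^2)$.*

*Proof. Step 1: normal form.* Rotating $u,v$ in their plane preserves the hypotheses, and a quarter turn exchanges $u^{\mathsf T}Ru$ with $v^{\mathsf T}Rv$. So we may take these two numbers equal. Diagonalizing the symmetric block on the orthogonal complement gives
$$R=\begin{pmatrix}R_0&G^{\mathsf T}\\G&\Lambda\end{pmatrix},\qquad R_0=\begin{pmatrix}-2\epsilon&\beta-\frac12\\\beta+\frac12&-2\epsilon\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\lambda_\ell),$$
with all $\lambda_\ell>0$. A zero row of $G$ belongs to a decoupled coordinate, which we delete. Write each remaining row as $-\sqrt{m_\ell/2}\,(\cos\psi_\ell,\sin\psi_\ell)$, with $m_\ell>0$.

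*Step 2: the quadrupole.* The Schur complement $S=R_0-G^{\mathsf T}\Lambda^{-1}G$ has negative trace, and $\det S=\det R/\det\Lambda>0$. Hence $\operatorname{tr}S^{-1}=\operatorname{tr}S/\det S<0$. Since $S^{-1}$ is the leading block of $R^{-1}$, some $\nu=(\nu_1,\nu_2,0,\dots,0)$ has $\nu^{\mathsf T}R^{-1}\nu<0$. Consider
$$\hat R=\begin{pmatrix}R&\nu\\\nu^{\mathsf T}&0\end{pmatrix}.\tag{6}$$
As $\nu$ is scaled to zero, one eigenvalue is $-\nu^{\mathsf T}R^{-1}\nu+O(|\nu|^4)$ and the others tend to those of $R$. Fix $\nu$ so small that all have positive real part.

*Step 3: ansatz.* Put a satellite of mass $\tau^2m_\ell$ at each phase $\psi_\ell$. Divide the remaining mass equally among four heavy clusters, with $\varphi_0=0$ and gaps $\varphi_{j+1}-\varphi_j=\pi/2+\tau d_j$, where
$$d=2\beta(1,-1,1,-1)+\sqrt2\,\nu_1(-1,1,1,-1)+\sqrt2\,\nu_2(1,1,-1,-1).\tag{7}$$
For heavy clusters $j$ and satellites $\ell$, set
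$$P_{j,j+2}=4\epsilon\tau,\qquad P_{j,j+1}=1-\tau^2p_j,\qquad P_{\ell j}=1-\tau b_{\ell j}.$$
All other densities are one.

*Step 4: exact locking.* We require Eq. (3) with $\Omega=-\tau/4+\tau^2\omega$, together with $c_\ell=\tau\lambda_\ell$ for each satellite. Fix $p_3=b_{\ell2}=b_{\ell3}=b_*$. The requirements then form a square linear system in the unknowns $\omega,p_0,p_1,p_2,b_{\ell0},b_{\ell1}$.

For a heavy cluster, use $\Gamma(0)=-\tau$, $\Gamma(\pm(\pi/2+\tau d_j))=\pm1+O(\tau^2)$ and $\Gamma(\pi+O(\tau))=O(\tau)$. After division by $\tau^2$, its equation converges coefficient by coefficient to
$$\tfrac14(p_{j-1}-p_j)=\omega+\omega_j,\tag{8}$$
where the constants $\omega_j$ do not depend on $p$, $b$ or $\omega$.

For a satellite, let $\rho_1=\sum_ax_ae^{i\varphi_a}=\tau\rho'+O(\tau^2)$. By Eq. (2), its two conditions read
$$(1-i\tau)e^{-i\psi_\ell}\Big(\rho_1-\tau\sum_jx_jb_{\ell j}e^{i\varphi_j}\Big)=\tau\lambda_\ell+i\Omega.$$
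After division by $\tau$, this converges to
$$\tfrac14\big[b_{\ell0}-b_{\ell2}+i(b_{\ell1}-b_{\ell3})\big]=\rho'-e^{i\psi_\ell}(\lambda_\ell-i/4).\tag{9}$$

The system (8)–(9) has a unique solution: summing Eq. (8) gives $\omega$, and the other unknowns follow. It involves only differences of the $p_j$ and of the $b_{\ell j}$, so all of these are positive if $b_*$ is large. For small $\tau$ the exact system has a nearby solution, and all densities lie in $[0,1]$.

*Step 5: stability.* We have $c_j\to1/4$ and $c_\ell=\tau\lambda_\ell>0$. By Eq. (4), $M/\tau$ tends to a matrix $M^0$ with entries
$$M^0_{j,j+1}=\tfrac14(d_j-1),\qquad M^0_{j+1,j}=\tfrac14(d_j+1),$$
$$M^0_{j,j+2}=\epsilon,\qquad M^0_{jj}=-\tfrac14(d_{j-1}+d_j)-\epsilon,$$
$$M^0_{\ell j}=M^0_{j\ell}=-\tfrac12\sqrt{m_\ell}\cos(j\pi/2-\psi_\ell),\qquad M^0_{\ell\ell'}=\lambda_\ell\delta_{\ell\ell'}.$$
In the coordinates (5), the skew part of $M^0$ is that of $R_0$. The satellites couple only to $(U,V)$, through $G$. By Eq. (7), the quadratic form of the heavy block is
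$$-\tfrac14\sum_jd_j(y_{j+1}-y_j)^2-\epsilon\big[(y_0-y_2)^2+(y_1-y_3)^2\big]=2\beta UV+2(\nu_1U+\nu_2V)Q-2\epsilon(U^2+V^2).$$
So $M^0=\hat R\oplus0$, with the zero on $Z$. The matrix $M$ has an exact zero eigenvalue, so for small $\tau$ all its other eigenvalues have positive real part.

Finally, the heavy clusters have degree $\frac34+\epsilon\tau+O(\tau^2)$, and the satellites have degree $1-O(\tau)$. ∎

### C. The best matrices are triangular

**Lemma 3.** *For $k\ge3$ and $0<\epsilon<\kappa_k$, some $k\times k$ matrix satisfies the hypotheses of Lemma 2.*

*Proof.* Put $\eta=2(\kappa_k-\epsilon)$ and $\xi_j=\pi j/k$ for $0\le j<k$. The vectors $u_j=\sqrt{2/k}\cos\xi_j$ and $v_j=\sqrt{2/k}\sin\xi_j$ are orthonormal. Let $R$ be upper triangular, with
$$R_{jj}=\eta,\qquad R_{jl}=-\frac2k\sin(\xi_l-\xi_j)\quad(j<l).$$
Hypotheses 1 and 2 are immediate. For hypothesis 4,
$$u^{\mathsf T}Ru+v^{\mathsf T}Rv=2\eta-\frac2{k^2}\sum_{m=1}^{k-1}(k-m)\sin\frac{2\pi m}k=2\eta-\frac{\cot(\pi/k)}k=-4\epsilon.$$

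For hypothesis 3, let $f$ be orthogonal to $u$ and $v$, and put $h(t)=\sum_{\xi_j<t}f_j\sin(t-\xi_j)$. Orthogonality makes $h$ vanish outside $[0,\pi]$. Also $h''+h=\sum_jf_j\delta_{\xi_j}$ as distributions. Therefore
$$f^{\mathsf T}Rf=\eta|f|^2-\frac2k\sum_lf_lh(\xi_l)=\eta|f|^2+\frac2k\int_0^\pi(h'^2-h^2)\,dt\ge\eta|f|^2,$$
by Wirtinger's inequality. ∎

## IV. The area bound: why no network has a larger slope

### A. Stability as an area

At zero lag, stability makes $M$ positive semidefinite, and one tests it on $\cos\varphi$ and $\sin\varphi$ [4,13]. With a lag the symmetric part of $M$ can be indefinite, and we need a sharp bound on how badly the test can fail.

We compare the symmetric and skew parts in a Schur basis, a device used by Kahan [14]. We also use the polygonal isoperimetric inequality [15]: a closed polygon with at most $k$ sides and perimeter $\mathcal P$, possibly self-intersecting, has signed area at most $\kappa_k\mathcal P^2$ in absolute value. Below, $\|\cdot\|_F$ is the Frobenius norm.

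**Lemma 4 (Area bound).** *Let $M$ be a real $K\times K$ matrix with symmetric part $H$, skew part $N$, and no eigenvalue of negative real part. For a unit vector $z\in\mathbb C^K$ and a real number $s$, put*
$$Y=\tfrac12(zz^*+\bar z\bar z^*),\qquad N_0=\tfrac s{2i}(zz^*-\bar z\bar z^*).$$
*Then*
$$\operatorname{tr}(HY)\ge-2\kappa_{K+1}|s|\,(1+|z^{\mathsf T}z|)^2-\|N-N_0\|_F.$$

*Proof.* Pass to a unitary basis in which $M$ is upper triangular. Let $p$ and $q$ be the new coordinate vectors of $z$ and $\bar z$. In this basis $H_{jj}\ge0$, and $H_{jl}=\operatorname{sgn}(l-j)N_{jl}$ for $j\ne l$. Since $Y_{jj}\ge0$ and $\|Y\|_F\le1$,
$$\operatorname{tr}(HY)\ge\sum_{j,l}\operatorname{sgn}(l-j)(N_0)_{jl}Y_{lj}-\|N-N_0\|_F.$$
With $\zeta_j=p_j\bar q_j$, we have
$$(N_0)_{jl}Y_{lj}=\frac s{4i}\Big[|p_jp_l|^2-|q_jq_l|^2+2i\operatorname{Im}(\zeta_j\bar\zeta_l)\Big].$$
The first two terms are symmetric in $j,l$ and cancel in the sum. What remains is $-2s\mathcal A$, where
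$$\mathcal A=\tfrac12\sum_{j<l}\operatorname{Im}(\bar\zeta_j\zeta_l).$$
This is the signed area of the polygon with consecutive sides $\zeta_1,\dots,\zeta_K$, closed by one more side. By Cauchy–Schwarz, $\sum_j|\zeta_j|\le1$. The closing side has length $|q^*p|=|z^{\mathsf T}z|$. The isoperimetric inequality completes the proof. ∎

For the matrices of Lemma 3, with $z=(u+iv)/\sqrt2$, the sides are $\zeta_j=e^{2\pi ij/k}/k$. The polygon is regular.

### B. Dense stable states are synchronous

**Proposition 2.** *Let $0<\alpha\le1/10$. A weakly stable macrostate with $K$ clusters and degree greater than $\frac34+\kappa_{K+1}\tau+6\tau^2$ is synchronous.*

*Proof.* As in Ref. [4], we use the order parameters $\rho_m=\sum_ax_ae^{im\varphi_a}$ and the missing links $B_{ab}=1-P_{ab}$. These satisfy $\sum_bx_bB_{ab}\le1/4$. Rotate so that $\rho=\rho_1\ge0$, and put $r=|\rho_2|$.

Write $\langle\cdot\rangle$ for the average over pairs with weights $x_ax_b$, trigonometric functions being evaluated at $\varphi_{ab}$. Set
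$$e=\tfrac14-\langle B\rangle\ge\mu(T)-\tfrac34,\qquad\sigma^2=\langle B\sin^2\rangle,\qquad\chi^2=\langle B(1+\cos)^2\rangle.$$
Define real numbers $C_a,F_a$ by
$$C_a+iF_a=\sum_bx_bP_{ab}e^{i\varphi_{ab}}=\rho e^{-i\varphi_a}-\sum_bx_bB_{ab}e^{i\varphi_{ab}}.\tag{10}$$
Locking says that $F_a-\tau C_a=\Omega$. Since $\sum_ax_aF_a=0$,
$$F_a=\tau(C_a-\bar C),\qquad\bar C=\sum_ax_aC_a.\tag{11}$$

*Case $\rho\le1/2$.* Here $|C_a|\le3/4$, so the mass-weighted $L^2$ norm of $F$ is at most $3\tau/4$. The norm of $\sum_bx_bB_{ab}\sin\varphi_{ab}$ is at most $\sigma/2$, by Cauchy–Schwarz. The squared norm of $\sin\varphi_a$ is at least $(1-r)/2$. So the imaginary part of Eq. (10) gives $2\rho^2(1-r)\le(\sigma+3\tau/2)^2$. Adding $\rho^2(2r-1)\le r^2/4$ yields
$$\rho^2\le(\sigma+\tfrac32\tau)^2+\tfrac14r^2.\tag{12}$$

Apply Lemma 4 with $z_a=\sqrt{x_a}\,e^{i\varphi_a}$ and $s=\tau$. Then
$$Y_{ab}=\sqrt{x_ax_b}\cos\varphi_{ab},\qquad(N-N_0)_{ab}=\tau\sqrt{x_ax_b}\,B_{ab}\sin\varphi_{ab},$$
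so $\|N-N_0\|_F\le\tau\sigma$. The identity $\cos^2-\cos=2-\frac32\sin^2-\frac12(1+\cos)^2$ gives
$$\operatorname{tr}(HY)=\langle P(\cos-\cos^2)\rangle=\rho^2-2e-\tfrac12r^2-\tfrac32\sigma^2-\tfrac12\chi^2.\tag{13}$$
Write $\kappa=\kappa_{K+1}<1/4\pi$. Combining Lemma 4 with Eqs. (12) and (13), and using $(1+r)^2\le1+3r$, we get
$$2e\le2\kappa\tau+\big(6\kappa\tau r-\tfrac14r^2\big)+\big(4\tau\sigma-\tfrac12\sigma^2\big)+\tfrac94\tau^2.$$
The two brackets are at most $36\kappa^2\tau^2$ and $8\tau^2$. Hence $e\le\kappa\tau+6\tau^2$, contrary to the hypothesis.

*Case $\rho>1/2$.* By Eq. (11), $\operatorname{Im}[e^{-i\alpha}(C_a+iF_a)]=-\bar C\sin\alpha$. Also $|\bar C|\le\rho^2+1/4$. So Eq. (10) gives
$$|\sin(\varphi_a+\alpha)|\le\frac1{4\rho}+\frac1{10}\Big(\rho+\frac1{4\rho}\Big)\le\frac35.$$
The phases therefore lie in two opposite arcs, each of length $2\arcsin(3/5)<1.3<\pi/2-\alpha$. It follows that $\Gamma'(\varphi_{ab})$ is positive within an arc and negative between the arcs.

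Suppose both arcs are occupied. The linearized flow is $\dot f_a=\sum_bW_{ab}(f_b-f_a)$, with $W_{ab}=x_bP_{ab}\Gamma'(\varphi_{ab})$. Reverse the sign of $f$ on one arc. The resulting matrix has off-diagonal entries $|W_{ab}|$. It is irreducible, because any two clusters have a common neighbor.

Its row sum at $a$ is $2\sum|W_{ab}|$, taken over $b$ in the other arc. These sums are nonnegative and not all zero. Pairing them with the positive left Perron vector shows that the Perron eigenvalue is positive, which contradicts weak stability. So only one arc is occupied, and the state is synchronous. ∎

## V. Proof of the main result

*Proof of Theorem 1.* Part (a) follows from Proposition 1 and Lemma 1.

For part (b), view a stable locked state on a graph as a weakly stable macrostate. Apply Proposition 2, using $\kappa_{n+1}<1/4\pi$.

For part (c), fix $0<\epsilon<1/4\pi$ and then $k$ with $\kappa_k>\epsilon$. Lemmas 3, 2 and 1 give $\mu_c(\alpha)\ge\frac34+\epsilon\tau-O(\tau^2)$. Let $\tau\to0$ and then $\epsilon\to1/4\pi$. This gives
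$$\liminf_{\tau\downarrow0}\frac{\mu_c(\alpha)-3/4}{\tau}\ge\frac1{4\pi},$$
and part (b) gives the matching upper limit. ∎

*Proof of Theorem 2.* The lower bound follows from Lemmas 2 and 3 with $k=K-2$. The upper bound follows from Proposition 2, since $\kappa_k$ increases with $k$. ∎

Theorem 3 is proved in Appendix A.

## VI. Discussion

*What $\mu_0$ measures.* The gap between $\mu_0$ and $3/4$ is created by small effects near the neutral state $C_4$. Any lag dominates those effects close enough to $C_4$. So the value $3/4$, once conjectured for the Kuramoto model [5], is the correct threshold in the limit of vanishing lag.

*Order of limits.* Our networks depend on $\alpha$, and we have not estimated their size. The discontinuity concerns the worst case over all graphs. We also have no rate for the error term in the lower bound.

*What remains open.* The upper bounds concern locked states only. A lagged network can have other kinds of attractor, so the threshold for convergence to sync from almost every initial condition could be higher. Our lower bounds do apply to that threshold, since the states we build attract open sets. The exact value of $\mu_c(\alpha)$ at a fixed nonzero lag is open, as are the couplings that Theorem 3 excludes.

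## Appendix A: Proof of Theorem 3

Put $g_\pm(\phi)=\frac12[g'(\phi)\pm g'(-\phi)]$, so that $s_\pm=g_\pm(\pi/2)$. Reflecting the phases reverses the sign of $s_-$, so assume $s_-\ge0$.

*Lower bound.* Repeat the proof of Lemma 2 with
$$\Omega=\tfrac\tau4\big[g(0)+g(\pi/2)+g(-\pi/2)\big]+\tau^2\omega.$$
Now $\Gamma'+i\Gamma=e^{i\phi}+\tau(g'+ig)$, so only the constant terms in Eqs. (8) and (9) change. Step 4 goes through.

In Step 5, $\Gamma'(\pm(\pi/2+\tau d_j))=\tau(s_+\pm s_--d_j)+O(\tau^2)$. So the skew part of $M^0$ is multiplied by $s_-$, and its quadratic form gains
$$\tfrac14s_+\sum_j(y_{j+1}-y_j)^2=\tfrac12s_+(U^2+V^2)+s_+Q^2.$$
Raising $P_{j,j+2}$ by $s_+\tau$ cancels the first term and adds $s_+\tau/4$ to the degree.

If $s_->0$, carry out the construction for $s_-R$, with $R$ from Lemma 3. The limit matrix is Eq. (6), with $s_-R$ in place of $R$ and $s_+$ in the corner. Take $\nu=0$ if $s_+>0$, and use Step 2 if $s_+=0$. For small $\tau$ the state is strictly stable, with degree $\frac34+(s_+/4+s_-\epsilon)\tau+O(\tau^2)$.

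If $s_-=0$, use no satellites, take $d=0$, and set $P_{j,j+2}=4\epsilon\tau$ with $0<\epsilon<s_+/4$. The nonzero limiting eigenvalues are $s_+/2-2\epsilon$ (twice) and $s_+$, and the degree is $\frac34+\epsilon\tau+O(\tau^2)$. In both cases Lemma 1 gives the lower bound.

*Upper bound.* Take a sequence of weakly stable nonsynchronous macrostates with $\tau\to0$ and degree at least $3/4$. Use the notation of Proposition 2. Locking gives $F_a=O(\tau)$ uniformly.

If $\rho>1/2$, then Eq. (10) gives $|\sin\varphi_a|\le\frac12+O(\tau)$, and the Perron argument forces synchrony. So $\rho\le1/2$ for small $\tau$, and the proof of Eq. (12) gives $\rho^2\le\frac54\sigma^2+\frac14r^2+O(\tau^2)$.

The right side of Eq. (13) gains the term $\tau\langle Pg_+(1-\cos)\rangle$. Lemma 4 with $s=\tau s_-$ then yields
$$2e+\tfrac14(r^2+\sigma^2)+\tfrac12\chi^2\le\tau\Big[\langle Pg_+(1-\cos)\rangle+\frac{s_-}{2\pi}(1+r)^2+\big\langle(Pg_--s_-\sin)^2\big\rangle^{1/2}\Big]+O(\tau^2).\tag{A1}$$
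In particular $e,r,\chi\to0$.

Pass to a subsequence along which $\sum_ax_a\delta_{\varphi_a}$ and $\sum_{a,b}x_ax_bB_{ab}\delta_{(\varphi_a,\varphi_b)}$ converge weakly, to $\mathsf m$ and $\mathsf b$. Then $\mathsf b\le\mathsf m\otimes\mathsf m$. Since $e\to0$, the first marginal of $\mathsf b$ is $\mathsf m/4$. Since $\chi\to0$, the measure $\mathsf b$ is carried by antipodal pairs. Hence $\mathsf m(\{\phi+\pi\})\ge1/4$ for $\mathsf m$-almost every $\phi$.

So $\mathsf m$ consists of one or two antipodal pairs of atoms, each atom of mass at least $1/4$. Since $r\to0$, it is uniform on the corners of a square. Then $\mathsf b$, which has mass $1/4$, is the whole of $\mathsf m\otimes\mathsf m$ on the antipodal pairs.

The first average in Eq. (A1) therefore tends to $s_+/2$. The last average is at most $2\langle(g_--s_-\sin)^2\rangle+2\langle Bg_-^2\rangle$. This tends to zero, because $g_-=s_-\sin$ at multiples of $\pi/2$. Every subsequence has a further subsequence of this kind, so
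$$\limsup\frac e\tau\le\frac{s_+}4+\frac{s_-}{4\pi}.\qquad∎$$

## Appendix B: The blow-up and the synchronous state

### 1. Proof of Lemma 1

The plan follows Ref. [7], with explicit link patterns in place of random ones.

*Rational data.* Zero is an algebraically simple eigenvalue of $M$. So the derivative of Eq. (3) with respect to $\Omega$ and the phases, taken modulo rotation, is invertible. By the implicit function theorem, all nearby masses and densities admit a nearby locked macrostate, which still satisfies the hypotheses. We may thus assume that all $Dx_a$ and $DP_{ab}$ are integers, for some even $D$.

*The graph.* Choose sets $S_{ab}=-S_{ba}\subset\mathbb Z_D$ of size $DP_{ab}$, with $0\in S_{aa}$. Symmetric sets containing $0$ exist in every positive size, because $D$ is even.

Give cluster $a$ exactly $Dx_a$ vertices with each label $(t,v,w)\in\mathbb Z_D\times\mathbb Z_D^m\times\mathbb Z_D^m$, so that $n=D^{2m+2}$. Join a vertex labeled $(t,v,w)$ in cluster $a$ to one labeled $(t',v',w')$ in cluster $b$ when
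$$t'-t+v\cdot w'-w\cdot v'\in S_{ab}.$$
This rule is symmetric and puts a loop at every vertex. Varying $t'$ shows that each vertex of $a$ has exactly $nx_bP_{ab}$ neighbors in $b$. So the cluster phases form a locked state. Deleting the loops leaves a simple graph of minimum degree $\mu(T)n-1$, with the same dynamics up to a uniform drift.

*Stability.* Rescale time by $n$. Each adjacency block has constant row sums and constant column sums. The linearization therefore preserves the vectors that are constant on clusters, where it is similar to $-M$. It also preserves the vectors with mean zero on every cluster. There it equals $-\operatorname{diag}(c_a)+E$, where the blocks of $E$ have entries $\Gamma'(\varphi_{ab})(A_{jk}-P_{ab})/n$, loops included.

Expand $1_{S_{ab}}-P_{ab}$ in the $D-1$ nontrivial characters of $\mathbb Z_D$. The coefficients have modulus at most one. After division by $n$, character number $l$ contributes a tensor product of two factors of norm at most one and $2m$ factors
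$$D^{-1}\big(e^{\pm2\pi ilvw/D}\big)_{v,w\in\mathbb Z_D}.$$
Each of the latter has norm $\sqrt{\gcd(l,D)/D}\le2^{-1/2}$. Hence $\|E\|=O(2^{-m})$. Since every $c_a>0$, the state is exponentially stable for large $m$. Its phases lie in no half circle, so it is not synchronous. ∎

### 2. The synchronous state

Let $0<\alpha\le1/10$, let the connectivity be at least $3/4$, and add loops.

*Existence.* Suppose the phases, lifted to the real line, have spread exactly $\alpha$, with a maximum at $j$ and a minimum at $k$. Consider the contributions to $\dot\theta_j-\dot\theta_k$.

- There are at least $n/2$ common neighbors, each contributing at most $-\alpha\cos2\alpha$.
- There are at most $n/4$ neighbors of $k$ alone, each contributing at most $\alpha$.
- Neighbors of $j$ alone contribute negatively.

The total is negative, so the set of configurations with spread at most $\alpha$ is forward invariant. Modulo rotation this set is compact and convex. By Brouwer's theorem it contains a locked state.

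*Stability.* At any synchronous state, the linearization is the generator of an irreducible Markov chain. So the state is stable.

*Uniqueness.* Let $\theta,\theta'$ be lifted synchronous states with frequencies $\Omega,\Omega'$. The function $\Gamma$ is strictly increasing on an interval containing all their phase differences. At a vertex maximizing $\theta-\theta'$, this gives $\Omega\le\Omega'$, and by symmetry $\Omega=\Omega'$. Every neighbor of a maximizing vertex must then be maximizing too. The graph is connected, so $\theta-\theta'$ is constant. This argument also applies at $\alpha=0$, where the synchronous state is the in-phase state.

## References

1. H. Sakaguchi and Y. Kuramoto, Prog. Theor. Phys. **76**, 576 (1986).
2. P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems," Systems Control Lett. **55**, 573 (2006).
3. R. Taylor, J. Phys. A **45**, 055102 (2012).
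4. M. Kassabov, S. H. Strogatz and A. Townsend, "Sufficiently dense Kuramoto networks are globally synchronizing," Chaos **31**, 073135 (2021).
5. A. Townsend, M. Stillman and S. H. Strogatz, "Dense networks that do not synchronize and sparse ones that do," Chaos **30**, 083142 (2020).
6. S. Lepsveridze and S. Zhang, "Graphs with connectivity $3/4-\varepsilon$ are globally synchronizing," arXiv:2608.20010.
7. K. P. O'Keeffe, "Beyond 11/16: dense Kuramoto networks that resist synchrony," arXiv:2610.21271.
8. K. P. O'Keeffe, "The critical connectivity of Kuramoto networks is 0.6929077…," arXiv:2612.25900.
9. T.-C. Huang, "A formally verified proof of the critical connectivity of Kuramoto networks," arXiv:2612.29420.
10. J. Bronski, T. Carty and L. DeVille, "Configurational stability for the Kuramoto–Sakaguchi model," arXiv:1803.07962.
11. S. V. Nagpal, G. G. Nair, S. H. Strogatz and F. Parise, "Synchronization in random networks of identical phase oscillators: A graphon approach," arXiv:2403.13998.
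12. H. Crauel, T. Damm and A. Ilchmann, "Stabilization of linear systems by rotation," J. Differential Equations **234**, 412 (2007).
13. S. Ling, R. Xu and A. S. Bandeira, "On the landscape of synchronization networks: A perspective from nonconvex optimization," SIAM J. Optim. **29** (2019).
14. W. Kahan, "Spectra of nearly Hermitian matrices," Proc. Amer. Math. Soc. **48**, 11 (1975).
15. W. Blaschke, *Kreis und Kugel* (Veit, Leipzig, 1916), Part I.
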